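# A Square Law for Post-Prediction Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicted labels are often released once and then used in many analyses. Post-prediction adaptive inference (PSPA) inserts such a label into an estimating equation and reduces variance coordinate by coordinate. We ask how large a reduction the best possible prediction can promise. Suppose that efficient use of the raw features would remove a fraction $r$ of the variance. One draw from the conditional distribution of the label, combined with PSPA, removes a fraction $r^2$, and does so for all estimands at once. We prove that this is the minimax value for every $r$: no prediction, followed by any regular analysis, guarantees more. Three labels already give this value when $r\ge 1/2$. With two labels the exact guarantee is larger, and equals the solution $g$ of $g\{1+\frac12\log(1/g)\}=r$. For $K$ labels that are not too rare, the guarantee is $r^2+r/K$ up to logarithmic factors. Finally, no scheme that releases $m$ labels per unit reduces the worst-case loss of ordinary multiple imputation by more than a factor of four.

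## 1 Introduction

An imputed expression level, a cell type or a diagnosis code is typically stored as one entry per individual. That entry may later be an outcome in one study, a covariate in a second, and be thresholded or pooled with other categories in a third. Whoever builds the resource cannot tailor it to all of these uses.

Post-prediction inference makes such analyses valid with the help of a small gold-standard sample (Wang et al., 2020; Angelopoulos et al., 2023a). The PSPA method of Miao et al. (2023) is well suited to reuse. It accepts a general estimating equation, allows the predicted variable to be an outcome or a covariate, and gives each coordinate its own weight. In their Section 4, Miao et al. compare PSPA with the efficient estimator. The efficient estimator uses the conditional mean of the estimating function, whereas PSPA uses its value at the prediction. Their discussion concerns the difficulty of learning that conditional mean.

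A second obstacle remains even when the distribution is known: one predicted value cannot reproduce the conditional mean of every function. We therefore ask *what variance reduction an ideal prediction can promise to all of its users, and whether PSPA can deliver it.*

The answer is a square law. It has two parts.

- **Attainable.** A single conditional draw turns an available gain of $r$ into a PSPA gain of $r^2$, for every coordinate of every estimating equation.
- **Unimprovable.** No prediction guarantees more, even if the analyst replaces element-wise weights by matrix weights, by nonparametric recalibration, or by any other regular estimator.

The first part follows from a classical covariance identity. The second is our main result. We also (i) show that the conditional draw is the only decoding rule with which PSPA obeys the law, (ii) determine how the guarantee depends on the number of labels, and (iii) bound the benefit of releasing several predictions.

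Section 2 defines the problem and Section 3 states the square law. Section 4 studies the number of labels, Section 5 gives extensions, and Section 6 considers scalar weights. Section 7 lists what remains open. The longer proofs are in the Appendix.

## 2 Problem Formulation

Let $Y\in\mathcal Y$ be the gold-standard label, $X$ the other variables in the analysis, and $Z$ auxiliary features. All spaces are standard Borel. There are $n$ labeled and $N$ unlabeled independent units from one population, with $n/N\to\rho\in(0,\infty)$.

A *prediction* is a variable $\hat Y=\hat f(X,Z,U)\in\mathcal Y$, where $U$ is an independent random seed. The analyst sees $(X,\hat Y)$ for all units and $Y$ for the labeled ones, and assumes nothing about $\hat f$.

Let $\theta$ solve $\mathbb E\psi(Y,X;\theta)=0$, with nonsingular $A=\mathbb E\,\partial\psi/\partial\theta$. The labeled-only estimator of a coordinate or contrast $c^\top\theta$ has influence function $\phi=-c^\top A^{-1}\psi$. Every function $\phi(Y,X)$ with mean zero and finite positive variance arises in this way, from $\psi=\phi-\theta$. We call such functions *scores*, and attach three gains to each:

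$$
R(\phi)=\frac{\operatorname{Var}\mathbb E[\phi\mid X,Z]}{\operatorname{Var}\phi},\qquad
g(\phi)=\frac{\operatorname{Var}\mathbb E[\phi\mid X,\hat Y]}{\operatorname{Var}\phi},
$$

$$
g_{\rm PSPA}(\phi)=\operatorname{Corr}^2\{\phi(Y,X),\phi(\hat Y,X)\}.
$$

An undefined correlation is read as zero. We always have $g_{\rm PSPA}\le g\le R$. Each gain corresponds to the asymptotic variance

$$
\operatorname{Var}(\phi)\Big\{1-\frac{\text{gain}}{1+\rho}\Big\}. \tag{1}
$$

With $R$, expression (1) is the nonparametric efficiency bound for an analyst who sees $Z$. With $g$, it is the bound for one who sees only $\hat Y$ (Robins et al., 1994; Xu et al., 2025, Theorem 4.1). With $g_{\rm PSPA}$, it is the minimum over $\omega$ of the PSPA variance

$$
\operatorname{Var}\phi-2\omega\operatorname{Cov}(\phi,\hat\phi)+\omega^2(1+\rho)\operatorname{Var}\hat\phi,
\qquad \hat\phi=\phi(\hat Y,X). \tag{2}
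$$

Our theorems concern these population quantities.

**Remark 1 (Placement of the weights).** The coordinate-wise formula (2) of Miao et al. requires the diagonal weight matrix to commute with $A^{-1}$. We therefore apply PSPA to the normalized function $A^{-1}\psi$, for which this is automatic.

For $0<r<1$, define the *best guarantee*

$$
G(r)=\inf_{P}\ \sup_{\hat f}\ \inf_{\phi:\,R(\phi)\ge r}\ g(\phi). \tag{3}
$$

Here $P$ ranges over all label spaces and laws of $(Y,X,Z)$, and an empty infimum equals one. Thus the designer of $\hat f$ knows $P$ but must serve every estimand, and the analyst uses $\hat Y$ efficiently. We write $G_K(r)$ when only label spaces with at most $K$ elements are allowed.

### 2.1 Example: estimating a prevalence

Let $Y$ be a fair coin. Let $Z$ reveal $Y$ with probability $r$ and be blank otherwise. For the prevalence, $R=r$.

If we report $Y$ when it is revealed and toss a coin otherwise, then $\operatorname{Corr}(Y,\hat Y)=r$ and the gain is $r^2$. If we instead report $0$ for every blank, the gain is $r/(2-r)$, which is larger.

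So a prediction can profit from using the labels as a code. An upper bound on (3) has to exclude every such code.

### 2.2 Related work

Most of the literature fixes the prediction and improves the estimator. Examples are scalar weights (Angelopoulos et al., 2023b), element-wise weights (Miao et al., 2023), matrix weights (Chen and Chen, 2000; Gronsbell et al., 2024), and recalibration, which attains $g$ (Ji et al., 2025; Xu et al., 2025).

Two recent papers are closest to our question. Lee and Kim (2026) prove efficiency when the estimating function at the prediction equals its conditional mean. Zhang, Zhang and He (2026) use a full predictive distribution, and show that a point summary loses nothing exactly when it preserves that conditional mean. These results say when the loss is zero. We determine how large it can be after the prediction has been optimized.

Imputing by conditional draws is classical (Rubin, 1987), as is the covariance identity in Proposition 1 (see Liu et al., 1994). The resulting variance is at most twice the efficient one, in analogy with the nearest-neighbor bound of Cover and Hart (1967).

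Our problem is also one of quantization. Bhatt et al. (2021) found a logarithmic worst-case loss of mutual information for binary labels. Peyre (2013) found the sharp logarithmic comparison between maximal correlation and correlation of events. Theorem 3 is an exact result of the same kind for explained variance. Barnes et al. (2020) bound the trace of the Fisher information after quantization. In (3), by contrast, every direction must be retained, using only as many symbols as there are labels.

## 3 The Square Law

### 3.1 PSPA with a conditional draw

**Algorithm 1.**

1. For every unit, labeled or not, draw $\hat y_i$ from the law of $Y$ given $(x_i,z_i)$.
2. Compute the labeled-only estimate $\hat\theta_{\rm C}$ and plug-in estimates $\tilde\phi_j$ of the coordinate scores.
3. For each $j$, let $\hat\omega_j$ minimize the sample version of (2), and return

$$
\hat\theta_{{\rm C},j}+\hat\omega_j\Big\{\frac1N\sum_{i>n}\tilde\phi_j(\hat y_i,x_i)-\frac1n\sum_{i\le n}\tilde\phi_j(\hat y_i,x_i)\Big\}.
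$$

**Proposition 1.** *For the conditional draw, $g_{\rm PSPA}(\phi)=R(\phi)^2$ for every score. The optimal weight is $R(\phi)/(1+\rho)$.*

*Proof.* Given $(X,Z)$, the variables $\phi$ and $\hat\phi$ are independent and identically distributed. Their variances are therefore equal, and their covariance is $\operatorname{Var}\mathbb E[\phi\mid X,Z]$. ∎

In practice, Step 1 uses a fitted predictive distribution $\hat P$, and validity does not depend on its quality. If $\hat P$ is calibrated, meaning that $Y$ has law $\hat P$ given $(X,\hat P)$, then Proposition 1 applies with $Z=\hat P$.

### 3.2 Optimality

**Theorem 1 (Square law).** *For every $r\in(0,1)$, $G(r)=r^2$. More precisely:*

*(a) For all $K\ge2$,*

$$
r^2\le G_K(r)\le r^2+\frac1{r\sqrt K}.
$$

*(b) If $K\ge3$ and $r\ge1/2$, then $G_K(r)=r^2$.*

The proof is in Appendices A.2 and A.3. In the law used for (a), the features either identify the label or narrow it to a short random list. There are no covariates, and every score has $R(\phi)=r$. Whatever prediction is released, some contrast of class proportions has efficient gain at most $r^2+1/(r\sqrt K)$.

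For instance, take $r=1/2$ and $N\gg n$. The features can double the effective number of labels. A single released label can guarantee an increase of only one third.

**Remark 2 (Continuous labels).** A real number can encode all of $Z$, so there is no restriction on $g$ when $\mathcal Y=\mathbb R$. The upper bound still applies to methods that use $\hat Y$ only through $\psi(\hat Y,X;\theta)$. To see this, partition the line into $K$ bins and estimate their probabilities. Such a method then sees only the bin of $\hat Y$.

Software usually produces a label from a vector $p$ of class probabilities. A *decoding rule* is a map $D$ from the probability simplex to itself, and the label is drawn from $D(p)$. We take $p$ to be the true conditional law.

**Theorem 2 (Uniqueness).** *Let $K\ge3$.*

*(a) Suppose that, under every law, $D$ gives $g_{\rm PSPA}(\phi)>0$ whenever $R(\phi)>0$. Then $D(p)=\lambda p+b$ for a constant $\lambda\ne0$ and a fixed vector $b$.*

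*(b) If $D$ always gives $g_{\rm PSPA}(\phi)\ge R(\phi)^2$, then $D(p)=p$.*

See Appendix A.4. In particular, the most probable label, top-$k$ sampling with $k<K$, and sampling at a temperature other than one each leave PSPA with no gain in some problem where a gain is available.

### 3.3 Example: logistic regression

For weighted plug-in estimators, the bound $r^2$ already appears with two labels. Take $(Y,Z)$ from Section 2.1 and an independent uniform sign $X$. Regress $Y$ on $\tilde X=(1,X)^\top$ by logistic regression. Then $\theta=0$ and $\psi=\tilde XS/2$, where $S=2Y-1$. Every contrast has $R=r$.

For a prediction $\hat Y\in\{0,1\}$, put

$$
\hat S=2\hat Y-1,\qquad \alpha=\mathbb E[\tilde X\hat S],\qquad \Gamma=\operatorname{Cov}(\tilde X\hat S,\tilde XS).
$$

Since $|\mathbb E[S\hat S\mid X]|\le r$ and $\mathbb E\tilde X\tilde X^\top=I$, we have $\|\Gamma\|\le r$. Also $\operatorname{Var}(\tilde X\hat S)=I-\alpha\alpha^\top$.

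Choose a unit vector $c$ with $\alpha^\top\Gamma c=0$. The linear projection of $c^\top\tilde XS$ on $\tilde X\hat S$ has variance $|\Gamma c|^2\le r^2$. For this contrast, no weight matrix applied to $\psi(\hat Y,X;\theta)$ gains more than $r^2$.

## 4 Relationship with the Number of Labels

With few labels, an efficient analyst can beat the square law. Define

$$
h(g)=g\{1+\tfrac12\log(1/g)\},\qquad h(0)=0.
$$

This is an increasing concave bijection of $[0,1]$.

**Theorem 3 (Two labels).** *$G_2(r)=h^{-1}(r)$. The guarantee is attained by thresholding $P(Y=1\mid X,Z)$, with ties broken at random, at the level that maximizes the correlation of $Y$ and $\hat Y$ given $X$. It is sharp at every prevalence.*

The proof is in Appendix A.5. The table evaluates the two exact guarantees.

| $r$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $G_2(r)$ | 0.038 | 0.122 | 0.318 | 0.596 | 0.818 |
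| $G(r)$ | 0.010 | 0.063 | 0.250 | 0.563 | 0.810 |

As $r\to0$, $G_2(r)\sim2r/\log(1/r)$. The next theorem shows that every fixed $K$ has this order, and locates the transition to $r^2$.

For $0<\epsilon\le1/K$, let $G_{K,\epsilon}$ be $G_K$ restricted to laws with discrete $X$ and with $P(Y=y\mid X)\ge\epsilon$ for all $y\in\mathcal Y$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4 (Transition).** *Let $K\ge2$.*

*(a)*
$$
\frac{c\,r}{K^3\log(2K/r)}\le G_K(r)\le h^{-1}(r).
$$

*(b)*
$$
\frac{c\,(r^2+r/K)}{\log^4\{2/(r\epsilon)\}}\le G_{K,\epsilon}(r)\le 6\,(r^2+r/K)\log(2/r).
$$

See Appendices A.6 and A.7. For roughly balanced labels, the square law thus takes over at $K\approx1/r$, up to logarithms.

## 5 Extensions

### 5.1 ML-predicted covariates

Nothing above requires $Y$ to be the outcome. We may let $Y$ collect the predicted variables and $X$ the observed ones. The results then cover predicted covariates, and jointly predicted covariates and outcomes, as in Section 5 of Miao et al.

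The draw must condition on the outcome when the outcome is observed. Let an outcome $X$ and a missing covariate $Y$ be independent uniform signs, and let $Z=XY$. The least squares slope has score $XY$, so $R=1$. A prediction based on $Z$ alone satisfies $\operatorname{Cov}(XY,X\hat Y)=\mathbb E[XZ\hat Y]=0$, because $X$ is independent of $(Z,\hat Y)$. PSPA then gains nothing.

### 5.2 Several predictions per unit

Let $G^{(m)}(r)$ be (3) with $\hat Y\in\mathcal Y^m$.

The average of $\hat\phi$ over $m$ independent conditional draws has covariance $R\operatorname{Var}\phi$ with $\phi$, and variance $\{R+(1-R)/m\}\operatorname{Var}\phi$. Its gain is therefore

$$
\frac{mR^2}{1+(m-1)R}=R-\Delta_m(R),\qquad \Delta_m(r)=\frac{r(1-r)}{1+(m-1)r}.
$$

One might hope to do much better by stratified sampling, by listing the $m$ most probable labels, or by coding. In the worst case one cannot.

**Theorem 5.** *For all $m\ge1$ and $r\in(0,1)$,*

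$$
\tfrac14\Delta_m(r)\le r-G^{(m)}(r)\le\Delta_m(r).
$$

*Moreover, $G^{(m)}(1/s)\le m/s^2$ for all integers $s\ge2$, and $G^{(m)}(r)\sim mr^2$ as $mr\to0$.*

Hence order $1/r$ predictions per unit are necessary and sufficient to retain a fixed fraction of the available gain.

The proof, in Appendix A.8, bounds the average gain over the individual class proportions. It remains valid if the seed is published, or if $o(K^{m+1})$ symbols are allowed. Taking $m=1$ and $r=1/s$, the square law persists even when the estimand is known to be the vector of class proportions, only element-wise gains are required, and each label carries a confidence grade from a fixed finite scale.

## 6 Comparison with PPI++

Theorem 1 shows that element-wise weights are enough to attain the best guarantee. A single weight shared by all coordinates, as in PPI++, is not enough.

Let $X$ be uniform on $\{1,2\}$ and let $Y$ be an independent uniform sign. Let $Z$ reveal $Y$ exactly when $X=1$. The two group means have scores $\phi_j=2Y\mathbf 1\{X=j\}$, with $R(\phi_1)=1$ and $R(\phi_2)=0$.

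By (2), the common weight $\lambda/(1+\rho)$ gives the gains

$$
1-\operatorname{Var}(\phi_j-\lambda\hat\phi_j)/\operatorname{Var}\phi_j .
$$

For any prediction $\hat Y\in\{-1,1\}$, a first gain of one forces $|\lambda|=1$. The second gain is then $-\operatorname{Var}(\hat\phi_2)/2\le-1/2$. So no prediction and common weight satisfy the square law in both coordinates.

## 7 Discussion

PSPA with a conditional draw is a minimax combination of prediction and analysis. Richer estimators help in particular problems, but cannot raise the general guarantee. Raising it requires the provider to release more, such as class probabilities or several draws.

Our attainability results assume a known or calibrated conditional law, and do not address the cost of learning one. Three quantitative questions remain open: the exact value of $G_K(r)$ for finite $K\ge3$ and $r<1/2$, the logarithms and the role of $\epsilon$ in Theorem 4(b), and the best constant in Theorem 5 for $m\ge2$.

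## Appendix A: Proofs

### A.1 Two lemmas

**Lemma 1.** *Suppose there are no covariates and all $K$ labels have positive probability. If some label is never predicted, then $\min_\phi g(\phi)=0$. Otherwise*

$$
\min_\phi g(\phi)=\min_{b\ \text{nonconstant}}\frac{\operatorname{Var}\mathbb E[b(\hat Y)\mid Y]}{\operatorname{Var}b(\hat Y)}.
$$

*Proof.* Conditional expectation maps centered functions of $Y$ to centered functions of $\hat Y$. In the first case it has a kernel, by counting dimensions. In the second case both spaces have dimension $K-1$, so the map and its adjoint have the same smallest singular value. ∎

**Lemma 2.** *Let $H$ be concave on $[0,1]$ with $H(1)\ge1$. Suppose that, under the conditional law given almost every $X=x$, all scores satisfy $R\le H(g)$. Then $R(\phi)\le H(g(\phi))$ for every score $\phi(Y,X)$.*

*Proof.* Put

$$
w_0=\frac{\operatorname{Var}\mathbb E[\phi\mid X]}{\operatorname{Var}\phi},\qquad w(X)=\frac{\operatorname{Var}(\phi\mid X)}{\operatorname{Var}\phi}.
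$$

Then $w_0+\mathbb Ew=1$. If $R_X$ and $g_X$ are the conditional gains, then $R=w_0+\mathbb E[wR_X]$ and $g=w_0+\mathbb E[wg_X]$. Apply Jensen's inequality. ∎

### A.2 Proof of Theorem 1(a)

Proposition 1 gives $G_K(r)\ge G(r)\ge r^2$. It remains to prove the upper bound, after which $K\to\infty$ gives $G(r)=r^2$.

*The law.* Take independent variables $W_1,\dots,W_s$ uniform on $\{1,\dots,K\}$, $I$ uniform on $\{1,\dots,s\}$, and $B\sim\mathrm{Bernoulli}(a)$. Set $Y=W_I$. The feature $Z$ consists of $B$ together with $Y$ if $B=1$, and with the list $W$ if $B=0$. Call this law $P_{a,s}$. Every score satisfies

$$
R(\phi)=a+(1-a)/s.
$$

Choose $s=\lceil1/r\rceil\ge2$ and $a=(sr-1)/(s-1)\in[0,1)$. Then $R\equiv r$, and

$$
\frac1s\le r<\frac1{s-1},\qquad r^2-a=\frac{(1-r)\{1-(s-1)r\}}{s-1}\ge0. \tag{4}
$$

*Reduction to one predicted label.* Fix a prediction. By Lemma 1 we may assume that it uses all labels. Some label $k$ satisfies

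$$
t:=K\,P(\hat Y=k\mid B=0)\le1.
$$

Put $v(y)=P(\hat Y=k\mid Y=y)$. Apply Lemma 1 to the indicator of $k$. Since $\mathbb Ev^2\le\mathbb Ev$,

$$
\min_\phi g(\phi)\le\frac{\mathbb Ev^2-(\mathbb Ev)^2}{\mathbb Ev-(\mathbb Ev)^2}\le\frac{\mathbb Ev^2}{\mathbb Ev}. \tag{5}
$$

Let $I^*$ be the first index maximizing $v(W_i)$. Then $v=ax+(1-a)(\beta+\gamma)$, where

$$
\begin{aligned}
x(y)&=P(\hat Y=k\mid Y=y,B=1),\\
\beta(y)&=P(\hat Y=k,\ I=I^*\mid Y=y,B=0),\\
\gamma(y)&=P(\hat Y=k,\ I\ne I^*\mid Y=y,B=0).
\end{aligned}
$$

Take $x=0$ if $a=0$. Given $B=0$, the index $I$ is independent of $(W,\hat Y)$. Hence

$$
\sum_y\beta(y)=t/s,\qquad \sum_yv(y)=a\sum_yx(y)+(1-a)t.
$$

*The main term.* Let $v_1=ax+(1-a)\beta$. Let $y^*$ maximize $x$, and put $x^*=x(y^*)$. Using $\sum x\beta\le x^*t/s$ and $\sum\beta^2\le t^2/s^2$,

$$
\sum_yv_1(y)^2\le a^2\sum_{y\ne y^*}x(y)^2+\{ax^*+(1-a)t/s\}^2.
$$

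By (4), the first term is at most $r^2a\sum_{y\ne y^*}x(y)$. For the second term, we claim that

$$
\{ax^*+(1-a)t/s\}^2\le r^2\{ax^*+(1-a)t\}\quad\text{for all }(x^*,t)\in[0,1]^2.
$$

The left side is convex and the right side is linear, so it suffices to check the corners. Equality holds at $(0,0)$ and $(1,1)$. The corner $(1,0)$ follows from $a\le r^2$, and $(0,1)$ follows from $1/s\le r$. Adding the two terms gives

$$
\mathbb Ev_1^2\le r^2\,\mathbb Ev. \tag{6}
$$

*The remainder.* Put $b(W)=P(\hat Y=k\mid W,B=0)$, so that $\mathbb Eb^2\le1/K$. For $i\ne I^*$ we have $v(W_i)\le\sqrt{v(W_i)v(W_{I^*})}$. By Cauchy–Schwarz and the independence of the $W_i$,

$$
\begin{aligned}
\mathbb E[v\gamma]&=\frac1s\,\mathbb E\Big[b(W)\sum_{i\ne I^*}v(W_i)\Big]\\
&\le\frac1s\sum_{i<j}\mathbb E\Big[b(W)\sqrt{v(W_i)v(W_j)}\Big]
\le\frac{s-1}{2\sqrt K}\,\mathbb Ev.
\end{aligned}\tag{7}
$$

Finally, $v^2\le v_1^2+2v\gamma$. Combining (5)–(7) gives $\min_\phi g(\phi)\le r^2+(s-1)/\sqrt K$, and $s-1<1/r$. ∎

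### A.3 Proof of Theorem 1(b)

It suffices to treat $K=3$. Let $Y$ be uniform on three labels. Let $Z$ reveal $Y$ with probability $r\ge1/2$ and be blank otherwise. Then $R\equiv r$.

Write $Q_{yk}=P(\hat Y=k\mid Z=y)$ and $\nu_k=\frac13\sum_yQ_{yk}$, and let $\pi$ be the law of $\hat Y$. Then $\pi\ge\nu/2$, and $\mathbb E[b(\hat Y)\mid Y]$ equals $r(Qb)_Y$ plus a constant.

Suppose that $\min_\phi g(\phi)>r^2$. By Lemma 1,

$$
\operatorname{Var}(Qb)>\operatorname{Var}_\pi(b)\quad\text{for all nonconstant }b, \tag{8}
$$

where the left variance is under the uniform law.

Relabel the outputs so that $\pi_3\ge\nu_3$. Put $u=1-\nu_3$ and $w=1-\pi_3\in[u/2,u]$. Let $z_y=Q_{y1}+Q_{y2}$, and order the inputs so that $z_1\ge z_2\ge z_3$. The vector $z\in[0,1]^3$ has mean $u$, so (8) gives

$$
w(1-w)<\operatorname{Var}z\le\min\{u(1-u),\,2/9\}.
$$

The first bound forces $u+w<1$, so $u<2/3$ and $w<1/2$. The second then forces $w<1/3$. Since $w\ge u/2$,

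$$
\delta:=\operatorname{Var}z-(u/2-u^2/4)>0. \tag{9}
$$

Next choose $b\ne0$ with $b_3=0$ and $(Qb)_1=0$. Cauchy–Schwarz gives

$$
\operatorname{Var}(Qb)\le z_2\,\mathbb E_\nu b^2,\qquad
\operatorname{Var}_\pi b\ge(1-w)\mathbb E_\pi b^2\ge\tfrac13\mathbb E_\nu b^2.
$$

By (8), $z_2>1/3$, and therefore $u>2/9$. There are two cases.

- If $u\le4/9$, then $1/3<z_2\le3u/2$ implies $\sum z_y^2\le z_2^2+(3u-z_2)^2\le\frac19+(3u-\frac13)^2$. Hence $\delta\le\frac94(u-\frac2{27})(u-\frac49)\le0$.
- If $4/9<u<2/3$, then $\sum z_y^2\le1+(3u-1)^2$. Hence $\delta\le\frac94(u-\frac49)(u-\frac23)\le0$.

Both cases contradict (9). ∎

### A.4 Proof of Theorem 2

(a) Take no covariates, and let the conditional law of $Y$ be $p$ or $p'\ne p$ with equal probabilities. Identify $\phi$ with a vector. Then $R(\phi)>0$ exactly when $\phi^\top(p-p')\ne0$, and

$$
\operatorname{Cov}(\phi,\hat\phi)=\tfrac14\,\phi^\top(p-p')\;\phi^\top\{D(p)-D(p')\}.
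$$

Both factors are unchanged by centering $\phi$. So every vector orthogonal to $D(p)-D(p')$ is orthogonal to $p-p'$. This gives $D(p)-D(p')=\lambda(p,p')(p-p')$ with $\lambda(p,p')\ne0$.

Summing around a nondegenerate triangle shows that its three sides have the same $\lambda$. The simplex has dimension at least two, so any two segments with a common endpoint have the same $\lambda$: if they are collinear, compare both with a third segment that is not. Hence $\lambda$ is constant.

(b) Take $p$ and $p'$ to be vertices $e_i$ and $e_j$, and take $\phi$ injective. Then $R=1$, so $\phi(\hat Y)$ is an affine function of $\phi(Y)$. Thus $D(e_i)$ is a vertex $e_{\sigma(i)}$.

By (a), $e_{\sigma(i)}-e_{\sigma(j)}=\lambda(e_i-e_j)$, so $\sigma(i)\in\{i,j\}$ for every $j\ne i$. Since $K\ge3$, $\sigma(i)=i$. It follows that $\lambda=1$ and $b=0$. ∎

### A.5 Proof of Theorem 3

*Lower bound.* By Lemma 2 we may condition on $X$. Let $p=P(Y=1\mid Z)$ have mean $\mu\in(0,1)$. Breaking ties with the seed, write $p=\ell(U')$, where $U'$ is uniform on $(0,1)$ and $\ell$ is nonincreasing. The function

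$$
F(u)=\operatorname{Cov}(Y,\mathbf 1\{U'\le u\})=\int_0^u(\ell-\mu)
$$

is concave, and $0\le F(u)\le\min\{(1-\mu)u,\mu(1-u)\}$.

The prediction $\mathbf 1\{U'\le u\}$ has gain $F(u)^2/\{\mu(1-\mu)u(1-u)\}$. This is continuous in $u$ and tends to zero at both ends. Let $g$ be its maximum. If $g=0$, then $R=0$. Otherwise use the smallest maximizer, which is measurable in $X$. With $\kappa=g\mu(1-\mu)$,

$$
F(u)\le F_*(u):=\min\big\{(1-\mu)u,\ \sqrt{\kappa u(1-u)},\ \mu(1-u)\big\}.
$$

Both functions are concave and Lipschitz, and both vanish at $0$ and $1$. Integration by parts gives

$$
\int (F_*')^2-\int (F')^2=\int(F_*-F)\,d\{-(F_*+F)'\}\ge0.
$$

The pieces of $F_*$ meet at the points $u_1\le u_2$ with odds $g\mu/(1-\mu)$ and $\mu/\{g(1-\mu)\}$. The two linear pieces contribute $(1-\mu)^2u_1=\kappa(1-u_1)$ and $\mu^2(1-u_2)=\kappa u_2$ to $\int(F_*')^2$. The middle piece contributes

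$$
\kappa\int_{u_1}^{u_2}\Big\{\frac1{4u(1-u)}-1\Big\}du=\kappa\big\{\tfrac12\log(1/g)-u_2+u_1\big\}.
$$

The total is $\mu(1-\mu)h(g)$. Since $\int(F')^2=\operatorname{Var}p=\mu(1-\mu)R$, we obtain $R\le h(g)$.

*Sharpness.* Fix any $\mu$, and define $F_*$ with $g=h^{-1}(r)$. Let $Z$ be uniform on $(0,1)$ and put $p=\mu+F_*'(Z)\in[0,1]$. Then $R=r$. Since $p$ is nonincreasing in $Z$, every prediction with mean $u$ satisfies

$$
-F_*(1-u)\le\operatorname{Cov}(Y,\hat Y)\le F_*(u).
$$

Its gain, which for binary variables is the squared correlation, is therefore at most $g$. ∎

### A.6 Proof of Theorem 4(a)

The upper bound is $G_K\le G_2$. For the lower bound, condition on $X$ and let $p(Z)$ be the vector of conditional class probabilities. We use a barycentric spanner (Awerbuch and Kleinberg, 2008).

Consider the events $E=\{b^\top p(Z)>0\}$ of positive probability, with $b$ rational. On centered functions of $Y$, define

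$$
\ell_E(\phi)=\mathbb E[\phi\mathbf 1_E]/\sqrt{P(E)}.
$$

These functionals have norm at most one and span a space of dimension $d<|\mathcal Y|$. If $d=0$, use a constant prediction. Otherwise choose $E_1,\dots,E_d$ whose functionals span at least $d/K$ times the supremal volume. Taking the first such tuple in a fixed enumeration makes the choice measurable in $X$. By Cramer's rule, each $\ell_E$ is a combination of the $\ell_{E_i}$ with coefficients at most $K/d$ in absolute value.

Draw $i$ uniformly from $\{1,\dots,d\}$. Predict $i$ if $E_i$ occurs, and $d+1$ otherwise. For $\phi$ of unit variance,

$$
g\ge\frac1d\sum_i\ell_{E_i}(\phi)^2\ge K^{-2}\sup_E\ell_E(\phi)^2.
$$

Put $M=\mathbb E[\phi\mid Z]$ and $\kappa=K^2g$. Each event $\{\pm M>t\}$ is an increasing limit of events in our family. Hence $tP(|M|>t)\le2\kappa/t$ for $t>0$. With $\pi_y=P(Y=y)$, Jensen's inequality also gives

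$$
tP(|M|>t)\le2\,\mathbb E(|\phi|-t/2)_+\le2\sum_y\pi_y|\phi(y)|\,\mathbf 1\{t<2|\phi(y)|\}.
$$

Since $\pi_y\phi(y)^2\le1$, integration yields

$$
R\le4\sum_y\int_0^{2|\phi(y)|}\min\{\kappa/t,\ \pi_y|\phi(y)|\}\,dt
\le4K\kappa\{1+\log_+(2/\kappa)\}\le4K^3g\log(e/g).
$$

The right side is concave and increasing in $g$. Apply Lemma 2 and invert. ∎

### A.7 Proof of Theorem 4(b)

*Upper bound.* We use the paired perturbations of Paninski (2008). Let $d=\min\{\lfloor K/2\rfloor,\lfloor1/r\rfloor\}$, and let $Z$ be uniform on $\{-1,1\}^d$. Let $Y=(J,S)$, where $J$ is independent of $Z$ and uniform on $\{1,\dots,d\}$, and $S$ is a sign with $\mathbb E[S\mid J,Z]=\sqrt{rd}\,Z_J$. Then $Y$ is uniform on $2d$ labels.

The scores $\phi_j=\sqrt d\,S\mathbf 1\{J=j\}$ have unit variance and satisfy $\mathbb E[\phi_j\mid Z]=\sqrt r Z_j$. Write $\mathcal I$ for mutual information. Pinsker's inequality and the independence of the $Z_j$ give

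$$
\sum_jg(\phi_j)=r\sum_j\mathbb E\big(\mathbb E[Z_j\mid\hat Y]^2\big)\le2r\,\mathcal I(Z;\hat Y)\le2r\log(2d).
$$

The bound follows from $1/d\le3(r+1/K)$ and $d\le1/r$.

The lower bound rests on the next lemma. It uses $d+1$ symbols, the fewest that can retain all $d$ directions.

**Lemma 3.** *Let $V\in\mathbb R^d$ satisfy $\mathbb EV=0$, $\mathbb EVV^\top=I$ and $|V|\le2^{L-1}$, where $L\ge1$ is an integer. Some randomized function $T$ of $V$ with $d+1$ values satisfies*

$$
\operatorname{Var}\mathbb E[V\mid T]\succeq\frac{c}{dL^3\log(2dL)}\,I.
$$

*Proof.* For $0\le s<L$, let $E_s=\{2^{s-1}<|V|\le2^s\}$ and $\Gamma_s=\mathbb E[VV^\top\mathbf 1_{E_s}]$. Then

$$
\sum_s\Gamma_s\succeq\tfrac34I,\qquad\sum_s4^sP(E_s)\le4d. \tag{10}
$$

Set $\tau^2=C_0\log(2dL)$ for a large absolute constant $C_0$, and $\mu_s=\tau2^s\mathbb E[V\mathbf 1_{E_s}]$.

*Step 1: assigning directions to the sets $E_s$.* Call a $d\times d$ matrix $H$ admissible if it has column blocks

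$$
H_s=\Gamma_sF_s+\mu_s\xi_s^\top,\qquad F_s\in\mathbb R^{d\times k_s},\quad\|F_s\|\le1,\quad|\xi_s|\le1,\quad\sum_sk_s=d.
$$

Admissibility is preserved when a block is multiplied on the right by a contraction. Choose an admissible $H$ maximizing $|\det H|$. The maximum exists by compactness and is positive by (10). The determinant is affine in each $\xi_s$, so we may assume that $|\xi_s|=1$ in every nonempty block.

Let $u$ be a unit vector supported on one block, let $f$ be any unit vector, and fix $s'$. Rotate that block so that $u$ becomes a coordinate vector, and replace the corresponding column by $\Gamma_{s'}f$. This multiplies $|\det H|$ by $|u^\top H^{-1}\Gamma_{s'}f|$.

Assign the new column to block $s'$, with $\xi$-entry zero. The enlarged coefficient matrix $F'$ satisfies $F'F'^\top\preceq I+ff^\top$. So at most one of its singular values exceeds one, and that value is at most $\sqrt2$. A contraction of determinant at least $1/\sqrt2$ therefore restores admissibility. Maximality implies

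$$
|u^\top H^{-1}\Gamma_{s'}f|\le\sqrt2.
$$

Summing over blocks and over $s'$ gives $\|H^{-1}\sum_s\Gamma_s\|\le\sqrt2L^{3/2}$. By (10),

$$
\sigma_{\min}(H)\ge\tfrac12L^{-3/2}. \tag{11}
$$

*Step 2: one symbol per column.* For each nonempty block, let $O_s$ be uniformly distributed among the orthogonal matrices with $O_s\xi_s=\mathbf 1/\sqrt{k_s}$. Put

$$
\zeta_s=\frac{\sqrt{k_s}\,O_sF_s^\top V}{\tau2^s},
$$

and let $\bar\zeta_s$ be $\zeta_s$ with its coordinates clipped to $[-1,1]$.

For fixed $V$ in $E_s$, the variable $\tau\zeta_{s,i}$ is a sum of two terms. The first has absolute value at most one. The second, absent when $k_s=1$, is $\sqrt{k_s}$ times a coordinate of a uniform point on a sphere of radius at most one in $\mathbf 1^\perp$. Thus $\tau\zeta_{s,i}$ is sub-Gaussian with an absolute constant, and

$$
\tau^2\,\mathbb E_O(\zeta_{s,i}-\bar\zeta_{s,i})^2\le Ce^{-c\tau^2}.
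$$

Define the clipping errors

$$
\Xi_s=\frac{\tau2^s}{\sqrt{k_s}}\,\mathbb E_V[V(\zeta_s-\bar\zeta_s)^\top\mathbf 1_{E_s}].
$$

The coordinates of $V$ are orthonormal, so Bessel's inequality and (10) give

$$
\mathbb E_O\sum_s\|\Xi_s\|_F^2\le4Cde^{-c\tau^2}\le\frac1{16L^3}.
$$

Fix rotations for which the sum is at most $1/(16L^3)$. By (11), the matrix $\tilde H$ with blocks $\tilde H_s=H_sO_s^\top-\Xi_s$ has smallest singular value at least $\frac14L^{-3/2}$.

On $E_s$, output $T=(s,i)$ with probability $(1+\bar\zeta_{s,i})/(2k_s)$, for $i=1,\dots,k_s$. Give all remaining probability to one extra symbol. The vectors $\mathbb E[V\mathbf 1\{T=(s,i)\}]$ are then the columns of $\tilde H_s/(2\sqrt{k_s}\,\tau2^s)$. By (10), $P\{T=(s,i)\}\le4d/(4^sk_s)$. Therefore

$$
\operatorname{Var}\mathbb E[V\mid T]\succeq\frac{\tilde H\tilde H^\top}{16d\tau^2}\succeq\frac{I}{256\,d\tau^2L^3}.\qquad∎
$$

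*Lower bound.* Condition on $X$. Let $e(Y)$ be the vector formed by an orthonormal basis of the centered functions of $Y$. Then $M=\mathbb E[e(Y)\mid Z]$ satisfies $|M|^2\le1/\epsilon$.

Put $\delta=c_0(r\epsilon)^3$, with $c_0\le1$ to be chosen. Project $M$ on the eigenspaces of $\operatorname{Var}M$ with eigenvalue at least $\delta$, and whiten the result to obtain $V$. Then $|V|^2\le1/(\delta\epsilon)$.

Apply Lemma 3 with $L=1+\lceil\log_2\{1/(\delta\epsilon)\}\rceil$, and use $T$ as the prediction. If $V$ has dimension zero, use a constant. Since $K\le1/\epsilon$, we obtain $\operatorname{Var}\mathbb E[V\mid\hat Y]\succeq\lambda I$ with $\lambda=c/(KL^4)\le1$.

For $\phi$ of unit variance, $\mathbb E[\phi\mid Z]=w^\top V+\eta$, where $\mathbb E\eta^2\le\delta$ and $|w|^2\ge R-\delta$. The inequality $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$ gives

$$
g\ge\tfrac12\lambda(R-\delta)-\delta\ge\tfrac12\lambda R-2\delta.
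$$

By Lemma 2, this also holds unconditionally.

Now $L^4\le C(\delta\epsilon)^{-1/2}$, so $\delta L^4\le C\sqrt{c_0}\,r\epsilon$. For a small absolute $c_0$, this gives $\delta\le\lambda r/8$. Thus $R\ge r$ implies

$$
g\ge\frac{\lambda r}4\ge\frac{c\,r}{K\log^4\{2/(r\epsilon)\}}.
$$

Use the better of this prediction and the conditional draw. ∎

### A.8 Proof of Theorem 5

Independent draws give $G^{(m)}(r)\ge r-\Delta_m(r)$, because their gain increases with $R$.

For the converse, take an integer $s\ge\max\{2,1/r\}$ and the law $P_{a,s}$ of Appendix A.2, with $a=(sr-1)/(s-1)$. Let $T$ be a randomized function of $Z$ with at most $K^m$ values. Reveal $B$ as well, which can only increase the gains.

Let $(W',Y')$ be a conditionally independent copy of $(W,Y)$ given $(T,B)$. The scores $\phi_y=\mathbf 1\{Y=y\}-1/K$ satisfy

$$
\frac1K\sum_yg(\phi_y)\le\frac{K\,P(Y=Y')-1}{K-1}\le a+(1-a)P(Y=Y'\mid B=0).
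$$

Work conditionally on $B=0$. For a fixed list $w$, let $F_w$ be the set of lists with at least $m+1$ entries that appear in $w$. A union bound gives $P(W\in F_w)\le(s^2/K)^{m+1}$. Conditioning on $T=t$ increases this bound by a factor of at most $1/P(T=t)$. Summing over $t$,

$$
P(W'\in F_W)\le K^m(s^2/K)^{m+1}.
$$

The list $W$ has a repeated entry with probability at most $s^2/K$. Outside these two events, at most $m$ pairs $(i,j)$ satisfy $W_i=W_j'$. The indices that select $Y$ and $Y'$ are uniform, and independent of each other and of $(W,W')$. Hence

$$
P(Y=Y'\mid B=0)\le m/s^2+o(1)
$$

as $K\to\infty$, uniformly in $T$. The same argument allows $o(K^{m+1})$ symbols, and applies conditionally on a published seed. We conclude that

$$
G^{(m)}(r)\le a+(1-a)\frac m{s^2}=r-(1-r)\frac{s-m}{s(s-1)}. \tag{12}
$$

Take $s=\max\{2m,\lceil1/r\rceil\}$. Then $(s-m)/s\ge1/2$ and $s-1\le2(1/r+m-1)$, so the last term of (12) is at least $\Delta_m(r)/4$.

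Taking $r=1/s$ in (12) gives $G^{(m)}(1/s)\le m/s^2$. Since $G^{(m)}$ is nondecreasing, for $r\le1/2$ we have

$$
\frac{mr^2}{1+(m-1)r}\le G^{(m)}(r)\le\frac m{\lfloor1/r\rfloor^2}.
$$

This proves the last assertion. ∎
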